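# Self-convolved Bootstrap without Local Stationarity: Validity at Almost Every Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-convolved bootstrap of Liu and Zhou gives $\sqrt n$ inference on the cumulative regression function of a time-varying M-regression, provided that the data are locally stationary between boundedly many breakpoints. We ask what remains when the law of the data may change arbitrarily from each observation to the next. Every bandwidth fixed in advance can then be defeated, but no series can defeat many bandwidths. The coverage errors of the unmodified procedure, summed over the dyadic bandwidths of a polynomial range, are bounded by a constant that depends on neither the series nor its length. Drawing the bandwidth at random therefore restores validity, with coverage error $O(1/\log n)$, and this order is sharp. A fixed bandwidth $b$ tolerates $r$ breakpoints if and only if $rb\to0$. We also give two modifications that are valid at every bandwidth in the range, one conservative and one asymptotically exact.

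*Keywords:* cumulative regression function, M-estimator, nonstationary time series, quantile regression, random bandwidth, square function.

## 1 Introduction

Inference for nonstationary time series usually assumes that the data look stationary through a short window. This is hard to check, and seasonal designs, volatility bursts and frequent regime changes all put it in doubt. We examine its role in the time-varying M-regression
$$y_i=x_i^\top\beta(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}$$
Here $x_i\in\mathbb R^p$, the function $\beta$ is smooth, and $\mathbb E\,x_i\psi(e_i)=0$, where $\psi$ is the left derivative of a convex loss $\rho$. Least squares, Huber and quantile regression are examples.

Liu and Zhou (2023) estimate the cumulative regression function (CRF) $\Lambda(t)=\int_0^t\beta$ by summing local M-estimates. They obtain critical values by multiplying second differences of such estimates by independent normal variables. This self-convolved bootstrap needs neither residuals nor density estimates. Its theory assumes the piecewise locally stationary model of Zhou (2013).

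This article asks whether the procedure needs any local stationarity. There is a concrete reason to think so. A local M-estimator weights each score by the inverse of a Hessian averaged over the window. The variance of the CRF estimator involves the square of an average of these weights, while the bootstrap variance involves an average of squares. The two disagree when the Hessians fluctuate on the scale of the window.

We show that this obstruction can affect only a few scales. Without any regularity in time of the covariates and errors, we prove the following.

1. For any one series, the coverage errors are summable over dyadic bandwidths, uniformly in $n$ (Theorem 2). A random bandwidth thus gives uniformly valid bands and tests (Proposition 1).
2. At a fixed bandwidth $b$, the worst coverage error under $r$ breakpoints has order $\min(1,rb)$, up to a polynomially small term. Except for at most one value of a tuning ratio, a single series forces undercoverage of order $1/\log n$ at all bandwidths at once (Theorem 3).
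3. With a flat kernel and a doubled lag, the bootstrap is conservative at every bandwidth. No other unimodal kernel has this property (Proposition 2). Differencing the estimated CRF at a longer lag gives asymptotically exact coverage with polynomial error (Proposition 3).

Earlier simultaneous inference for time-varying M-estimators assumes local stationarity (Wu and Zhou, 2017; Karmakar, Richter and Wu, 2022). For integrated parameters, the weakest condition we know is that of Mies (2023). He treats smooth functions of moments when the data-generating filter has bounded $q$-variation in time for some $q<4$. Luo and Zhou (2026) use a self-convolved bootstrap for sieve M-regression. Limit theory without local stationarity is available for partial sums, empirical processes and changes in the mean (Mies and Steland, 2023; Palm and Nagler, 2025; Cai and Zhou, 2026). Those statistics contain no inverted local Hessian, so the mismatch above does not arise.

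The principle that a bounded sequence is regular at most scales is not ours. In prediction theory it is due to Drucker (2013), and Qiao and Valiant (2019) proved that the resulting order $1/\log n$ is optimal there. In analysis it appears as the square function estimate of Dorronsoro (1985). Applied directly to our problem, it gives only square-summability, because the bootstrap error is of first order in the fluctuation of the Hessians. Summability comes from a further cancellation, proved in Lemmas 3 and 4.

Section 2 describes the setting and the Gaussian approximation. Section 3 states the main theorems, and Section 4 derives tests from them. Section 5 contains the assumptions and a Bahadur representation. Proofs follow in the supplementary material.

## 2 Preliminary

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm of a random vector, and $\|\cdot\|_{L^q}$ for that of a function on $\mathbb R$. The Fourier transform is $\hat k(\omega)=\int k(z)e^{-i\omega z}dz$. Symmetric matrices carry the semidefinite order. The positive constants $C$ (large) and $c_0,\kappa$ (small) may change from line to line. They never depend on $n$, the bandwidth or the particular model, and $n$ is assumed large.

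### 2.1 Arbitrarily nonstationary time series

Let $\eta_i$, $i\in\mathbb Z$, be i.i.d., and let $(x_i,e_i)=G_{i,n}(\dots,\eta_{i-1},\eta_i)$. **No relation is assumed between the filters $G_{i,n}$ for different $i$.** Define the scores and Hessians
$$\xi_i(u)=x_i\psi(e_i+x_i^\top u),\qquad \xi_i=\xi_i(0),\qquad \Sigma_i=\partial_u\mathbb E\,\xi_i(u)\big|_{u=0}.$$
Let $\mathcal P_n$ be the class of models satisfying (B1)–(B5) of Section 5. Those conditions include an index $\nu$, which is $1/2$ for quantile regression and $1$ for Lipschitz $\psi$.

Split $\{1,\dots,n\}$ into consecutive blocks of length between $L=\lceil n^{1/4}\rceil$ and $2L$. For $s\in(0,1]$, let $J$ be the block containing $\lceil ns\rceil$, and put
$$\Sigma(s)=\Sigma_{\lceil ns\rceil},\qquad \Psi(s)=|J|^{-1}\operatorname{Cov}\Big(\sum_{i\in J}\xi_i\Big).$$
Outside $(0,1]$, set $\Sigma=\Psi=I$. Both functions have eigenvalues in $[1/C,C]$.

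### 2.2 The estimator and its bootstrap

The kernel $K$ is an even probability density that is Lipschitz on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$. Write $\mu_j=\int u^jK(u)\,du$. Let $\hat\beta_h(t)$ be the first component of a minimizer, assumed to exist, of
$$(\theta_0,\theta_1)\mapsto\sum_i\rho\{y_i-x_i^\top\theta_0-x_i^\top\theta_1(t_i-t)\}\,K\{(t_i-t)/h\}. \tag{2}$$
Following Liu and Zhou (2023), put
$$\check\beta_h=2\hat\beta_{h/\sqrt2}-\hat\beta_h,\qquad \check\Lambda_b(t_j)=\frac1n\sum_{i\le j}\check\beta_b(t_i),\qquad K^*(u)=2\sqrt2K(\sqrt2u)-K(u).$$

The bootstrap bandwidth is $c=\gamma b$ for a fixed $\gamma\in(0,1)$. Liu and Zhou suggest $\gamma=1/2$. Write $\nabla f(u)=f(u+1)+f(u-1)-2f(u)$ and $\mu=\int(\nabla K^*)^2$. For i.i.d. standard normal $R_i$ independent of the data, their bootstrap is
$$\Phi_b(t_j)=\frac1{\sqrt n}\sum_{i\le j}d_iR_i,\qquad d_i=\sqrt{\frac{nc}{\mu}}\,\{\check\beta_c(t_i+c)+\check\beta_c(t_i-c)-2\check\beta_c(t_i)\}, \tag{3}$$
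with $d_i=0$ unless $t_i\in[2c,1-2c]$. We interpolate $\check\Lambda_b$ and $\Phi_b$ linearly and set $\mathbb G_b=\sqrt n(\check\Lambda_b-\Lambda)$. The bandwidth ranges over
$$\mathcal B_n=[n^{-a_2},n^{-a_1}],\qquad \tfrac14<a_1<a_2<\tfrac{\nu}{1+\nu}. \tag{4}$$

Fix $\alpha\in(0,1)$. Let $T$ be a nonzero continuous seminorm on $\{f\in C([0,1],\mathbb R^p):f(0)=0\}$, and let $\hat q$ be the $(1-\alpha)$-quantile of $T(\Phi_b)$ given the data. The coverage error is
$$\operatorname{err}_T(b)=\mathbb P\{T(\mathbb G_b)>\hat q\}-\alpha,$$
so positive values mean undercoverage. We write $\operatorname{err}(b)$ when $T(f)=\sup_t|v^\top f(t)|$ for a fixed unit vector $v$. This case is the simultaneous band for $v^\top\Lambda$.

### 2.3 Gaussian approximation

With $Z(u)=(I,uI)^\top$, define
$$\Gamma_h(t)=\int K(u)Z(u)\Sigma(t+hu)Z(u)^\top du,\qquad w_h(s,u)=K(u)\,(I,0)\,\Gamma_h(s-hu)^{-1}Z(u). \tag{5}$$
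Thus $w_h(s,u)$ is the weight of the score at time $s$ in the fit centred at $s-hu$. Put
$$\check w_h(s,u)=2\sqrt2\,w_{h/\sqrt2}(s,\sqrt2u)-w_h(s,u),\qquad B(s)=\int\check w_b(s,u)\,du.$$
The estimator and the bootstrap have the approximate variance functions
$$V_b(t)=\int_0^tB\Psi B^\top ds,\qquad V_b^*(t)=\frac1\mu\int_0^t\!\!\int\nabla\check w_c(s,u)\,\Psi(s)\,\nabla\check w_c(s,u)^\top du\,ds, \tag{6}$$
where $\nabla$ acts on $u$. Set
$$\Delta(b)=\sup_{t\le1}|V_b^*(t)-V_b(t)|,\qquad \sigma_b^2=v^\top V_b(1)v,\qquad \sigma_b^{*2}=v^\top V_b^*(1)v.$$
Let $H$ be the distribution function of $\sup_{[0,1]}|W|$ for a standard Brownian motion $W$, and let $H(q_\alpha)=1-\alpha$. The density of $H$ is bounded, continuous and positive on $(0,\infty)$.

**Theorem 1.** *Uniformly over $\mathcal P_n$ and $b\in\mathcal B_n$, we have $1/C\le\sigma_b\le C$ and*
$$\operatorname{err}(b)=H(q_\alpha)-H(q_\alpha\sigma_b^*/\sigma_b)+O(n^{-\kappa}). \tag{7}$$
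*For general $T$, take any sequence of such models and bandwidths. If $\Delta(b)\to0$, then $\operatorname{err}_T(b)\to0$. If $V_b^*-V_b$ is nondecreasing in $t$, then $\limsup\operatorname{err}_T(b)\le0$.*

## 3 The Bootstrap at Almost Every Bandwidth

Call the nonempty sets $\mathcal O_j=\mathcal B_n\cap(2^{-j-1},2^{-j}]$ octaves. Their number is of order $\log n$. Our main result bounds the total error over all of them.

**Theorem 2.** *Every model in $\mathcal P_n$ satisfies*
$$\sum_j\ \sup_{b\in\mathcal O_j}\big\{\Delta(b)+|\operatorname{err}(b)|\big\}\le C. \tag{8}$$
*In addition, for every $b\in\mathcal B_n$,*
$$\Delta(b)\le Cb\Big(1+\sum_{i<n}|\Sigma_{i+1}-\Sigma_i|\Big). \tag{9}$$

In particular, at most $C/\epsilon$ octaves contain a bandwidth whose coverage error exceeds $\epsilon$, however long the series is. The next theorem shows that both bounds have the right order.

**Theorem 3.** *Let $p=1$, and let $\rho$ be the quadratic loss or a quantile loss (with $\nu=1/2$). Suppose that the constants $M$ and $M_q$ in (B1)–(B5) are large enough.*

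*(i) For every $b_0\in\mathcal B_n$ and integer $r\ge1$, the class $\mathcal P_n$ contains a model with independent observations, identically distributed between at most $r$ breakpoints, such that*
$$\operatorname{err}(b)\ge c_0\min(1,rb_0)-Cn^{-\kappa}\quad\text{for all }b\in\mathcal B_n\cap[b_0,(1+c_0)b_0].$$

*(ii) For every $\gamma\in(0,1)$, with at most one exception, $\mathcal P_n$ contains a model with independent observations such that*
$$\operatorname{err}(b)\ge c_0/\log n\quad\text{for all }b\in\mathcal B_n.$$

*(iii) For the quadratic loss, if $b\to0$ and $nb^4\to\infty$, then $\check\Lambda_b(1)$ is not $\sqrt n$-consistent uniformly over $\mathcal P_n$.*

**Remark 1.** Consider the models whose Hessians are uniformly Lipschitz in $t_i$ between at most $r$ breakpoints. By (7), (9) and part (i), a fixed $b\in\mathcal B_n$ is uniformly valid over them if and only if $rb\to0$.

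**Remark 2.** Liu and Zhou assume $nb^4/\log^8n\to\infty$, whereas (4) undersmooths. Part (iii) shows that their range cannot be kept. Once the design oscillates, the jackknife no longer cancels the bias.

**Remark 3.** For the Epanechnikov kernel, a coarse quadrature puts the exceptional ratio in (ii) near $0.8$. We have not certified this number, and no proof uses it.

## 4 Applications to Hypothesis Testing

For a contrast matrix $\mathbf C$, the Exact Function Test of Liu and Zhou corresponds to $T(f)=\sup_t|\mathbf Cf(t)|_\infty$, apart from their trimming of the endpoints. Their constancy test corresponds to $T(f)=\sup_t|\mathbf C\{f(t)-tf(1)\}|_\infty$, and the other polynomial tests are similar. Under the null hypothesis, their Qualitative Test statistic is bounded by the first of these seminorms of $\mathbb G_b$. The results below therefore control the level of all these tests.

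### 4.1 Random bandwidth

**Algorithm 1.**

1. Draw $a$ uniformly from $[a_1,a_2]$, independently of the data, and set $b=n^{-a}$.
2. Compute $\check\Lambda_b$ and the bootstrap quantile $\hat q$ from (3).
3. Report the confidence set $\{f:\sqrt n\,T(\check\Lambda_b-f)\le\hat q\}$.

**Proposition 1.** *With the expectation taken over $b$, Algorithm 1 satisfies*
$$\sup_{\mathcal P_n}\mathbb E|\operatorname{err}(b)|\le\frac C{\log n},\qquad \sup_{\mathcal P_n}\mathbb E|\operatorname{err}_T(b)|\to0\ \text{ for every }T.$$
*In the setting of Theorem 3, for every $\gamma\in(0,1)$, any bandwidth drawn from $\mathcal B_n$ independently of the data has $\sup_{\mathcal P_n}\mathbb E|\operatorname{err}(b)|\ge c_0/\log n$.*

This guarantee improves slowly with $n$, and it makes the conclusion depend on a random draw. The following two modifications use a fixed bandwidth.

### 4.2 Flat kernel

Omit the jackknife, so that $\check\beta_b=\hat\beta_b$, and use
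$$d_i=\Big(\frac{nb}{6\int K^2}\Big)^{1/2}\{\hat\beta_b(t_i+2b)+\hat\beta_b(t_i-2b)-2\hat\beta_b(t_i)\}$$
for $t_i\in[3b,1-3b]$, with $d_i=0$ otherwise. This version has a single tuning parameter.

**Proposition 2.** *Theorems 1 and 2 hold for this version. If $K=\frac12$ on $[-1,1]$, then for every $T$,*
$$\limsup_n\ \sup_{\mathcal P_n}\ \sup_{b\in\mathcal B_n}\operatorname{err}_T(b)\le0.$$
*If $K$ is nonincreasing and nonconstant on $[0,1]$, then the failure in Theorem 3(i) occurs for this version.*

### 4.3 Self-convolution of the CRF

Exactness at every bandwidth can be obtained with a second scale. Keep $\check\Lambda_b$ as in Section 2.2, put $\delta=\lceil n^{7/9}\rceil/n$, and use
$$d_i=\sqrt{\frac n{6\delta}}\,\{\check\Lambda_b(t_i+3\delta)-3\check\Lambda_b(t_i+2\delta)+3\check\Lambda_b(t_i+\delta)-\check\Lambda_b(t_i)\}$$
for $t_i\le1-3\delta$, with $d_i=0$ otherwise. Differencing block sums is a standard device for long-run variances (Wu and Zhao, 2007). Here it is applied to the local estimates.

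**Proposition 3.** *For this version, uniformly over $\mathcal P_n$ and $b\in\mathcal B_n$, we have $|\operatorname{err}(b)|\le Cn^{-\kappa}$, and $\operatorname{err}_T(b)\to0$ for every $T$.*

## 5 Assumptions and Auxiliary Theoretical Results

### 5.1 Model assumptions

Fix $M\ge1$, finite constants $(M_q)_{q\ge1}$, $\chi\in(0,1)$ and $\nu\in[1/2,1]$. We require the following for all $i\le n$ and $|u|\le1/M$.

**(B1)** $\beta\in C^2[0,1]$, with $|\beta'|\le M$ and $|\beta''|\le M$.

**(B2)** $|\mathbb E\xi_i(u)-\Sigma_iu|\le M|u|^2$, where $\Sigma_i$ is symmetric with eigenvalues in $[1/M,M]$.

**(B3)** $\|\xi_i(u)\|_q\le M_q$ for every $q$, and $\|\xi_i(u)-\xi_i\|_2\le M|u|^\nu$.

**(B4)** Replacing $\eta_{i-k}$ by an independent copy changes $\xi_i(u)$ by at most $M\chi^k$ in $L^2$.

**(B5)** $\operatorname{Cov}(\sum_{j\in J}\xi_j)\succeq(|J|/M)I$ for every interval $J\subset\{1,\dots,n\}$ with $|J|\ge M$.

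Condition (B4) uses the dependence measure of Wu (2005), and (B5) makes the long-run covariance nondegenerate. Suppose that $(x_i,e_i)$ has bounded moments of all orders and geometrically decaying dependence measures. Then (B3) and (B4) hold with $\nu=1$ for Lipschitz $\psi$.

For quantile regression, suppose also that $e_i$ has a uniformly bounded and Lipschitz conditional density $f_i(\cdot\mid x_i)$. Then (B2)–(B4) hold with $\nu=1/2$, provided that $\Sigma_i=\mathbb E\{f_i(0\mid x_i)x_ix_i^\top\}$ is uniformly positive definite. For unbounded $\psi$, our moment condition is stronger than the fourth moment used by Liu and Zhou.

### 5.2 Uniform Bahadur representation

Write $X\prec x$ if $\mathbb P(|X|>n^\epsilon x)\le C_{\epsilon,D}\,n^{-D}$ for all $\epsilon,D>0$, uniformly in the model, the bandwidth and any other index. This relation is preserved by maxima over polynomially many variables. Put $\pi_n=b^2+(nb)^{-(1+\nu)/2}$. By (4), we have $\sqrt n\,\pi_n\le n^{-\kappa}$ and $nb\ge n^{1/2}$.

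**Theorem 4.** *Let $b\in\mathcal B_n$ and $\gamma b/2\le h\le b$. Then $\hat\beta_h(t)-\beta(t)\prec(nb)^{-1/2}$ for $t\in[0,1]$. For $t\in[h,1-h]$,*
$$\hat\beta_h(t)-\beta(t)-\frac1{nh}\sum_iw_h\Big(t_i,\frac{t_i-t}h\Big)\xi_i\prec\pi_n. \tag{10}$$

**Corollary 1.** *For $0\le j<j'\le n$,*
$$\mathbb G_b(t_{j'})-\mathbb G_b(t_j)-\frac1{\sqrt n}\sum_{j<i\le j'}B(t_i)\xi_i\prec\sqrt n\,\pi_n(t_{j'}-t_j)+\sqrt b. \tag{11}$$

# Supplementary Material

## A Outline of Proofs

Section B.1 reduces the coverage error to the deterministic functions (6). It uses only upper and lower bounds on the Hessians. Section B.2 bounds $\Delta(b)$ by the energy of $(\Sigma,\Psi)$ at frequencies near $1/b$, and these energies are summable by Plancherel's theorem. Section B.3 obtains lower bounds by placing the energy in one octave or spreading it evenly over all octaves. Section B.4 proves the propositions.

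## B Proofs

### B.1 Reduction to the variance functions

The eigenvalues of $\Gamma_h$ lie in $[1/C,C]$. Since $K$ has bounded variation and $\Sigma$ is bounded, $\Gamma_h$ is Lipschitz with constant $C/h$. Hence $w_h(s,u)$ is bounded, has bounded variation in $u$, and is $(C/h)$-Lipschitz in $s$. By (5), the map $s\mapsto w_h(s,(s-t)/h)$ also has variation at most $C$.

**Lemma 1.** *Let $X_i$ be centred functions of $(\dots,\eta_{i-1},\eta_i)$ with $\|X_i\|_q\le C_q$ for all $q$, with $\|X_i\|_2\le\sigma$, and with dependence measures at most $C\chi^k$. Put $\ell=\lceil\log^2n\rceil$ and $\tilde X_i=\mathbb E(X_i\mid\eta_{i-\ell+1},\dots,\eta_i)$. Then*
$$|\operatorname{Cov}(X_i,X_j)|\le C\chi^{|i-j|},\qquad \|X_i-\tilde X_i\|_q\le C_qn^{-10}.$$
*Moreover, for every $\mathcal I\subset\{1,\dots,n\}$,*
$$\Big\|\sum_{i\in\mathcal I}X_i\Big\|_q\le C_{q,\epsilon}\,n^\epsilon(\sigma|\mathcal I|^{1/2}+1).$$

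*Proof.* Conditioning on one more innovation at a time produces orthogonal increments, each bounded by the corresponding dependence measure. Thus $\|X_i-\mathbb E(X_i\mid\eta_{i-k+1},\dots,\eta_i)\|_2\le C\chi^k$. This gives the first claim, and interpolation with higher moments gives the second.

The $\tilde X_i$ are independent within each residue class modulo $\ell$. Rosenthal's inequality bounds the $L^q$ norm of their sum by $C_q\ell(\sigma|\mathcal I|^{1/2}+n^{1/q})$. Taking $q$ large gives the last claim. ∎

**Proof of Theorem 4.** Put $m=nh$, $u_i=(t_i-t)/h$ and $Z_i=Z(u_i)$. Within the window, $\delta_i=\beta(t_i)-\beta(t)-\beta'(t)(t_i-t)$ is $O(h^2)$. Reparametrize (2) by $\theta=(\theta_0-\beta(t),\,h\theta_1-h\beta'(t))$, and let
$$S(\theta)=\frac1m\sum_iK(u_i)Z_i\,\xi_i(\delta_i-Z_i^\top\theta).$$
Since $-mS(\theta)$ is a subgradient of the convex objective, any minimizer $\hat\theta$ satisfies
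$$S(\theta)^\top(\hat\theta-\theta)\ge0\quad\text{for all }\theta. \tag{12}$$

Define
$$\Gamma=\frac1m\sum_i K(u_i)Z_i\Sigma_iZ_i^\top,\qquad \theta_*=\Gamma^{-1}\frac1m\sum_i K(u_i)Z_i\xi_i.$$
At least half of the window lies in $[0,1]$, so the eigenvalues of $\Gamma$ lie in $[1/C,C]$. Lemma 1 gives $\theta_*\prec m^{-1/2}$.

Fix a small $\epsilon>0$ and let $\varrho=n^\epsilon m^{-1/2}$, so that $h^2\le\varrho$. For $|\theta|\le\varrho$, apply (B2) to the mean of $\xi_i(\delta_i-Z_i^\top\theta)-\xi_i$ and Lemma 1 to its centred version. This gives
$$S(\theta)-\Gamma(\theta_*-\theta)\prec h^2+\varrho^2+\varrho^\nu m^{-1/2}+m^{-1}\le Cn^{2\epsilon}\pi_n.$$
Put $\iota=n^{3\epsilon}\pi_n$. For small $\epsilon$ we have $1/n\le\iota=o(\varrho)$. With probability $1-O(n^{-D})$, we have $|\theta_*|\le\varrho/2$, and $|S(\theta)-\Gamma(\theta_*-\theta)|\le\iota$ at every point of a fixed $(1/n)$-net of the ball $|\theta|\le\varrho$.

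On this event, suppose that $\hat\theta=\theta_*+d\,e$ with $|e|=1$ and $d>2C_1\iota$. Choose a net point $\theta$ within $\iota$ of $\theta_*+C_1\iota e$. Then
$$\frac{S(\theta)}{C_1\iota}=-\Gamma e+O(1/C_1),\qquad \frac{\hat\theta-\theta}{d-C_1\iota}=e+O(1/C_1).$$
For a large constant $C_1$ this contradicts (12). Hence $\hat\theta-\theta_*\prec\pi_n$, which gives the first claim. For $t\in[h,1-h]$, the bounded variation of $K$ gives $\Gamma=\Gamma_h(t)+O(1/m)$, and (10) follows. ∎

**Proof of Corollary 1.** Replacing $\Lambda$ by its Riemann sum changes $\mathbb G_b$ by $O(n^{-1/2})$. The fits centred within $b$ of $0$ or $1$ contribute $\prec\sqrt b$.

Sum (10) over the remaining fits and collect the coefficient of $n^{-1/2}\xi_i$. It is always bounded. Unless $t_i$ is within $2b$ of one of $0,t_j,t_{j'},1$, it is a Riemann sum in $u$ and equals
$$B(t_i)1\{j<i\le j'\}+O(1/(nb)).$$
By Lemma 1, these errors and the $O(nb)$ exceptional indices contribute $\prec\sqrt b$. The remainders in (10) give the other term of (11). ∎

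The next lemma covers all three bootstraps. Put $\hat V(t)=n^{-1}\sum_{t_i\le t}d_id_i^\top$.

**Lemma 2.** *Let $\gamma b\le h\le2n^{-2/9}$. Let $F(s,u)$ be a bounded matrix function that vanishes for $|u|>C$ and has variation at most $C$ in $u$. Suppose that each $F_i(s)=F(s,(s-t_i)/h)$ has variation at most $Ch/b$, and that*
$$d_i-(nh)^{-1/2}\sum_lF_i(t_l)\xi_l\prec n^{-\kappa},$$
*except that $d_i=0$ is allowed for $t_i$ within $Ch$ of $0$ or $1$. Then*
$$\sup_t\Big|\hat V(t)-\int_0^t\!\!\int F(s,u)\Psi(s)F(s,u)^\top du\,ds\Big|\prec n^{-\kappa}.$$

*Proof.* Call the linear term $d_i^\circ$. By Lemma 1, its $L^q$ norms are $O(n^\epsilon)$, so we may replace $d_i$ by $d_i^\circ$ in $\hat V$. After $\xi_l$ is replaced by $\tilde\xi_l$, the $d_i^\circ$ are $Cnh$-dependent. Split them into $O(nh)$ classes, each with $O(1/h)$ independent terms. Rosenthal's inequality shows that the centred part of $\hat V(t)$ is $\prec\sqrt h$.

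To compute the mean, freeze $F_i$ at one point of each block. Because the covariances are summable, this changes both $\operatorname{Cov}(d_i^\circ)$ and $h^{-1}\int_0^1F_i\Psi F_i^\top$ by $O(L/(nb))$. After freezing, the within-block covariances give this integral exactly. Covariances across blocks contribute $O(1/(nh))$ for each of $O(nh/L)$ blocks. Thus
$$\operatorname{Cov}(d_i^\circ)=h^{-1}\int_0^1F_i\Psi F_i^\top ds+O(n^{-1/4}).$$
Now sum over $i$ inside the integral. For $s\in[Ch,t-Ch]$ this is a Riemann sum in $u$, with error $O(1/(nh))$. The remaining $s$ contribute $O(h)$. ∎

**Proof of Theorem 1.**

*Nondegeneracy.* Definition (5) gives $\int\check w_b(t+bu,u)\Sigma(t+bu)\,du=I$. Integrating in $t$ yields $\int_{t'}^{t''}B\Sigma\,ds=(t''-t')I+O(b)$. The Cauchy–Schwarz inequality then gives
$$V_b(t'')-V_b(t')\succeq(t''-t')I/C\quad\text{whenever }t''-t'\ge Cb. \tag{13}$$
The functions $V_b$ and $V_b^*$ are also uniformly Lipschitz. In particular, $1/C\le\sigma_b\le C$.

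*The estimator.* For each block $J$, let $Y_J$ be the sum of $n^{-1/2}B(t_i)\tilde\xi_i$ over $J$ with its first $\ell$ indices removed. The $Y_J$ are independent. By (11) and Lemma 1, their partial sum process differs from $\mathbb G_b$ by $\prec n^{-\kappa}$, uniformly in $t$. Since $B$ varies by $O(n^{-1/4})$ on a block, $\operatorname{Cov}(Y_J)$ equals the increment of $V_b$ over that block up to $O(n^{-\kappa}L/n)$. Lemma 1 also gives $\sum_J\mathbb E|Y_J|^3\le n^{-\kappa}$.

We use the coupling of Sakhanenko (1985). It states that independent centred real variables $X_j$ can be coupled with independent centred normal variables $N_j$ of the same variances so that
$$\mathbb E\max_k\Big|\sum_{j\le k}(X_j-N_j)\Big|^3\le C\sum_j\mathbb E|X_j|^3.$$
Apply this to $v^\top Y_J$. Markov's inequality, the Brownian modulus of continuity and the Lipschitz property of $H$ give
$$\sup_x\Big|\mathbb P\Big(\sup_t|v^\top\mathbb G_b(t)|\le x\Big)-H(x/\sigma_b)\Big|\le Cn^{-\kappa}.$$

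*The bootstrap.* By (10) and (B1), Lemma 2 applies with $h=c$ and $F=\mu^{-1/2}\nabla\check w_c$. Hence $\sup_t|\hat V(t)-V_b^*(t)|\prec n^{-\kappa}$. Given the data, $v^\top\Phi_b(t_j)$ is a Brownian motion observed at the times $v^\top\hat V(t_j)v$, whose mesh is $\prec1/n$. It follows that $\hat q-q_\alpha\sigma_b^*\prec n^{-\kappa}$, which proves (7).

*General $T$.* Every subsequence has a further subsequence on which $V_b\to V$ and $V_b^*\to V^*$ uniformly. Let $U$ and $U^*$ be centred Gaussian processes with independent increments and these variance functions. Lyapunov's functional central limit theorem for the $Y_J$ gives $\mathbb G_b\Rightarrow U$. The convergence of $\hat V$ gives $\Phi_b\Rightarrow U^*$ conditionally on the data, in probability.

In both cases of the theorem, $V^*-V$ is nondecreasing, so both limits have derivative at least $I/C$ by (13). The seminorm $T$ dominates a nonzero continuous linear functional. Therefore $T(U)$ and $T(U^*)$ are unbounded and have no atom at zero. Their distribution functions are positive and log-concave on $(0,\infty)$, hence continuous and strictly increasing. So $\hat q$ converges in probability to the $(1-\alpha)$-quantile of $T(U^*)$.

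If $V^*=V$, the error tends to zero. In the second case, $U^*$ has the law of $U$ plus an independent process, and Anderson's (1955) inequality gives $\mathbb P\{T(U^*)\le x\}\le\mathbb P\{T(U)\le x\}$ for all $x$. ∎

### B.2 Summability over scales

This subsection is deterministic. It applies to any measurable symmetric $\Sigma,\Psi$ that have eigenvalues in $[1/C,C]$ and equal $I$ outside $[0,1]$. For $f\in\{\Sigma,\Psi\}$, put
$$\bar f(s)=\tfrac12\int e^{-|z|}f(s+bz)\,dz,\qquad g_f=b\bar f',$$
and let $g=(g_\Sigma,g_\Psi)$ and $A=\bar\Sigma^{-1}$. All these functions are uniformly bounded, and they are Lipschitz for fixed $b$. The Laplace kernel is chosen because it gives the exact identity
$$f=\bar f-bg_f'. \tag{14}$$
With $\vartheta_0(\omega)=\omega^2/(1+\omega^2)^2$, Plancherel's theorem gives
$$\|g_f\|_{L^2}^2=\frac1{2\pi}\int\vartheta_0(b\omega)\,\big|\widehat{f-I}(\omega)\big|^2d\omega. \tag{15}$$

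**Lemma 3.** *There is an even function $k$ of bounded variation, supported in $[-2,2]$ and depending only on $K$ and $\gamma$, such that $|\hat k(\omega)|\le C\min(\omega^2,\omega^{-2})$ and the following holds. With $Q(s)=\int k(z)\Sigma(s+bz)\,dz$, uniformly in $t$,*
$$V_b^*(t)-V_b(t)=\int_0^t(AQA\Psi A+A\Psi AQA)\,ds+O(\|g_\Sigma\|_{L^2}^2). \tag{16}$$
*Moreover, $\Delta(b)\le C\|g_\Sigma\|_{L^1}$.*

*Proof.* Let $\varphi$ have support in $[-2,2]$ and variation at most $C$. Define
$$[\varphi](s)=\int\varphi(z)\{\Sigma(s+bz)-\bar\Sigma(s)\}\,dz.$$
By (14) and integration by parts,
$$[\varphi](s)=\int\varphi(z)\int_0^zg_\Sigma(s+bz')\,dz'\,dz+\int g_\Sigma(s+bz)\,d\varphi(z).$$
Minkowski's inequality gives
$$\|[\varphi]\|_{L^q}\le C\|g_\Sigma\|_{L^q},\qquad q=1,2. \tag{17}$$

Let $\gamma b/2\le h\le b$ and $|u|\le1$. Write $\Gamma_h(s-hu)=\Gamma_0+E$, where $\Gamma_0=\operatorname{diag}(\bar\Sigma(s),\mu_2\bar\Sigma(s))$. Every block of $E$ has the form $[\varphi](s)$, and
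$$(\Gamma_0+E)^{-1}=\Gamma_0^{-1}-\Gamma_0^{-1}E\Gamma_0^{-1}+O(|E|^2).$$
Let $\mathcal R$ denote any bounded term whose $L^1(ds)$ norm is $O(\|g_\Sigma\|_{L^2}^2)$, uniformly in $u$. Substituting in (5) and using (17), we obtain
$$w_h(s,u)=K(u)A-A\Big(\int P(u,z)\{\Sigma(s+hz)-\bar\Sigma(s)\}\,dz\Big)A+\mathcal R,$$
where
$$P(u,z)=K(u)K(u+z)\{1+u(u+z)/\mu_2\}.$$
The same formula holds for $\check w_h$, with $K^*$ in place of $K$ and $P^*(u,z)=4P(\sqrt2u,\sqrt2z)-P(u,z)$ in place of $P$. Define
$$k_1(z)=\int P^*(u,z)\,du,\qquad k_2(z)=\frac1\mu\int\nabla K^*(u)\,\nabla P^*(u,z)\,du,\qquad k=k_1-\gamma^{-1}k_2(\cdot/\gamma).$$

By (17), products of two first-order terms are of type $\mathcal R$. Hence the integrand of $V_b$ is
$$A\Psi A-A[k_1]A\Psi A-A\Psi A[k_1]A+\mathcal R.$$
The integrand of $V_b^*$ has the same form, with $\gamma^{-1}k_2(\cdot/\gamma)$ in place of $k_1$. Since $\int P^*(u,z)\,dz=K^*(u)$, both $k_1$ and $k_2$ integrate to one. Therefore $[k]=Q$, and subtraction gives (16). The bound on $\Delta(b)$ follows from (16), from (17) with $q=1$, and from the boundedness of $g_\Sigma$.

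It remains to check the properties of $k$. The identity $P(-u,-z)=P(u,z)$ makes $k$ even. Together with $\int k=0$, this gives $\hat k(\omega)=O(\omega^2)$. Finally, $k_1$ and $k_2$ are finite sums of convolutions of two compactly supported functions of bounded variation. So they have bounded variation, and their transforms are $O(\omega^{-2})$. ∎

The integral in (16) is linear in the fluctuation $Q$. The next lemma shows that it is nevertheless of second order, since $Q$ interacts only with fluctuations at its own scale.

**Lemma 4.** *Let $F$ be a scalar Lipschitz function with $|F|\le C$ and $|bF'|\le C|g|$. For any entry of $Q$ and any entry of $\Psi$, denoted by the same letters,*
$$\sup_t\Big|\int_0^tFQ\Psi\,ds\Big|\le C\big(\|g\|_{L^2}\|g_\Sigma\|_{L^2}+b\big).$$

*Proof.* The primitive $k^{(-1)}(z)=\int_{-\infty}^zk$ is odd and compactly supported. The bounded function
$$Q_1(s)=-\int k^{(-1)}(z)\Sigma(s+bz)\,dz$$
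satisfies $bQ_1'=Q$. Each of $|\hat k(\omega)/\omega|$, $|\hat k(\omega)|$ and $|\omega\hat k(\omega)|$ is at most $C\vartheta_0(\omega)^{1/2}$. By Plancherel's theorem and (15),
$$\|Q_1\|_{L^2}+\|Q\|_{L^2}+\|bQ'\|_{L^2}\le C\|g_\Sigma\|_{L^2}.$$
Insert $\Psi=\bar\Psi-bg_\Psi'$ and integrate each of the two terms by parts:
$$\int_0^tFQ\Psi=b\big[F\bar\Psi Q_1-FQg_\Psi\big]_0^t-\int_0^tb(F\bar\Psi)'\,Q_1+\int_0^tb(FQ)'\,g_\Psi .$$
The boundary term is $O(b)$. Also $|b(F\bar\Psi)'|\le C|g|$ and $|b(FQ)'|\le C(|Q|+|bQ'|)$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2.** Each entry of the integrand in (16) is a sum of terms $FQ\Psi$, where $F$ is a product of three entries of $A$. Such an $F$ satisfies the conditions of Lemma 4. Therefore
$$\Delta(b)\le C(\|g\|_{L^2}^2+b).$$
Since $\vartheta_0(\omega)\le\min(\omega^2,\omega^{-2})$, we have $\sum_j\sup_{b\in\mathcal O_j}\vartheta_0(b\omega)\le C$ for every $\omega$. By (15),
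$$\sum_j\sup_{b\in\mathcal O_j}\Delta(b)\le C\big(\|\Sigma-I\|_{L^2}^2+\|\Psi-I\|_{L^2}^2+1\big)\le C.$$
By (7), $|\operatorname{err}(b)|\le C\Delta(b)+Cn^{-\kappa}$. There are $O(\log n)$ octaves, so (8) follows.

Finally, $\|g_\Sigma\|_{L^1}$ is at most $Cb$ times the total variation of $\Sigma$ on $\mathbb R$. The last claim of Lemma 3 then gives (9). ∎

### B.3 Lower bounds

**Proof of Theorem 3.**

*The models.* Let $\zeta$ vanish outside $[0,1]$, with $|\zeta|\le1$ and total variation $O(n^{1/2})$. For $0<\varepsilon\le1/2$ and a sign $\varsigma$, put
$$\Sigma^\circ=1+\varepsilon\zeta,\qquad \Psi^\circ=1+\varsigma\zeta/2.$$
Take $\beta=0$ and standard normal $\eta_i$. For $\rho(x)=x^2/2$, set
$$x_i=\Sigma^\circ(t_i)^{1/2},\qquad e_i=\Psi^\circ(t_i)^{1/2}\eta_i/x_i.$$
For the $\tau$-quantile loss, let $f_\tau$ be the normal density at its $\tau$-quantile $z_\tau$, and set
$$x_i=\Big\{\frac{\Psi^\circ(t_i)}{\tau(1-\tau)}\Big\}^{1/2},\qquad e_i=\frac{x_i^2f_\tau(\eta_i-z_\tau)}{\Sigma^\circ(t_i)}.$$
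Both models lie in $\mathcal P_n$, with $\Sigma_i=\Sigma^\circ(t_i)$ and $\operatorname{Var}\xi_i=\Psi^\circ(t_i)$.

The expressions (6) are Lipschitz in $(\Sigma,\Psi)$ for the $L^1$ norm. Replacing $(\Sigma,\Psi)$ by $(\Sigma^\circ,\Psi^\circ)$ therefore changes them by $O(n^{1/2}L/n)=O(n^{-1/4})$. We make this replacement.

*The variance gap.* For a multiplier $\vartheta$, write
$$\mathcal N_b(\vartheta)=\frac1{2\pi}\int\vartheta(b\omega)|\hat\zeta(\omega)|^2d\omega.$$
Then $\|g_\Sigma\|_{L^2}^2=\varepsilon^2\mathcal N_b(\vartheta_0)$ and $\|g\|_{L^2}^2\le\mathcal N_b(\vartheta_0)$. At $t=1$, the integral in (16) is
$$2\int_0^1A^3Q\Psi=2\int_0^1Q+\varsigma\int_0^1Q\zeta+2\varepsilon\int_0^1\frac{A^3-1}\varepsilon\,Q\Psi .$$
The first term is $O(b)$, because $Q=bQ_1'$. The second equals $\varsigma\varepsilon\mathcal N_b(\hat k)$. Lemma 4 applies to the third with a constant independent of $\varepsilon$, because $|g_\Sigma|/\varepsilon=2|g_\Psi|$. Hence
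$$\sigma_b^{*2}-\sigma_b^2=\varsigma\varepsilon\,\mathcal N_b(\hat k)+O\{\varepsilon^2\mathcal N_b(\vartheta_0)+n^{-1/4}\}. \tag{18}$$

*Part (i).* The function $k$ is not identically zero. Indeed, for $z$ slightly below $2$, the terms at scales $1/\sqrt2$ and $\gamma$ vanish, so $k(z)=-\int P(u,z)\,du$. This is positive, since $u(u+z)$ is near $-1$ on the support and $\mu_2<1$.

Choose $\omega_0>0$ and $c_0>0$ so that $\hat k$ has no zero on $[\omega_0,(1+c_0)\omega_0]$, and let $\varsigma$ be opposite to its sign there. For a small $\epsilon_1>0$, put $\lambda=\min(1,r\epsilon_1b_0)$. Let $\zeta$ be the step approximation of $\cos(\omega_0s/b_0)1_{[0,\lambda]}(s)$ with steps of length $\epsilon_1b_0$. The model then has at most $r$ breakpoints.

Convolution with $b^{-1}k(\cdot/b)$ multiplies the cosine by $\hat k(\omega_0b/b_0)$, except within $2b$ of the endpoints. The step approximation has $L^2$ error $O(\epsilon_1\sqrt\lambda)$. Thus
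$$\mathcal N_b(\hat k)=\tfrac\lambda2\,\hat k(\omega_0b/b_0)+O(\epsilon_1\lambda+b),\qquad \mathcal N_b(\vartheta_0)\le\lambda.$$
Fix $\epsilon_1$ and $\varepsilon$ small. Then (18) gives $\sigma_b^2-\sigma_b^{*2}\ge c_0\lambda-Cn^{-1/4}$, and (7) gives (i).

*Part (ii).* Let $N=\lceil\log^2n\rceil$ and $\omega_j=n^{1/4+j/(4N)}$. Put $\zeta(s)=\cos(\omega_js)$ on $((j-1)/N,j/N]$ for $j=1,\dots,N$.

Both $\hat k$ and $\vartheta_0$ are transforms of even integrable kernels with a finite first absolute moment. For $\vartheta_0$ the kernel is $(1-|z|)e^{-|z|}/4$. Computing on each interval as in (i), we obtain for either multiplier
$$\mathcal N_b(\vartheta)=\frac1{2N}\sum_{j=1}^N\vartheta(b\omega_j)+O(Nn^{-1/4})=\frac2{\log n}\Big\{\int_0^\infty\vartheta(\omega)\frac{d\omega}\omega+o(1)\Big\}.$$
The last step is a Riemann sum in $\log\omega$, with mesh $(\log n)/(4N)\to0$ and a continuous, exponentially decaying integrand. It is uniform over $b\in\mathcal B_n$, because $bn^{1/4}\to0$ and $bn^{1/2}\to\infty$ uniformly.

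Since $\hat k_2(0)=1$, Frullani's formula gives
$$\int_0^\infty\hat k(\omega)\frac{d\omega}\omega=\int_0^\infty\{\hat k_1(\omega)-\hat k_2(\omega)\}\frac{d\omega}\omega+\log\gamma.$$
This vanishes for at most one $\gamma$. For any other $\gamma$, choose $\varsigma$ opposite to its sign and fix $\varepsilon$ small. Then (18) and (7) give (ii).

*Part (iii).* Take $\beta(t)=t^2$, $e_i=\eta_i$ and $x_i=f(\omega t_i/b)^{1/2}$, where $f=1+\frac12\cos$ and $\omega>0$ is small and fixed. For $h\in\{b,b/\sqrt2\}$ and interior $t$, the bias of $\hat\beta_h(t)$ is
$$h^2\,\frac{S_2^2-S_1S_3}{S_0S_2-S_1^2}+o(b^2),\qquad S_j=\int u^jK(u)f\{\omega(t+hu)/b\}\,du.$$
By Taylor expansion, with $f$ and its derivatives evaluated at $\omega t/b$, the ratio equals
$$\mu_2+(\omega h/b)^2(\mu_4-\mu_2^2)\Big\{\frac{f''}{2f}-\Big(\frac{f'}f\Big)^2\Big\}+O(\omega^3).$$
Over a period, $f''/f$ and $(f'/f)^2$ have the same mean. So the ratio has mean $\mu_2-c_1(\omega h/b)^2+O(\omega^3)$ for some $c_1>0$. The boundary fits contribute $O(b^3)$ to the integrated bias. Consequently,
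$$\mathbb E\check\Lambda_b(1)-\Lambda(1)=b^2\{c_1\omega^2/2+O(\omega^3)+o(1)\}.$$
The estimator is Gaussian, so with probability at least $1/2$ its error is at least as large as its bias. Since $\sqrt n\,b^2\to\infty$, this proves (iii). ∎

### B.4 Proofs of the propositions

**Proof of Proposition 1.** Each octave has probability at most $C/\log n$. By (8),
$$\mathbb E\{\Delta(b)+|\operatorname{err}(b)|\}\le C/\log n.$$
In particular, $\Delta(b)\le(\log n)^{-1/2}$ with probability tending to one, uniformly over $\mathcal P_n$. By Theorem 1, $\operatorname{err}_T(b)\to0$ uniformly over the models and bandwidths satisfying this inequality. This proves the upper bounds.

For the lower bound, cover $\mathcal B_n$ by $O(\log n)$ intervals $[b_0,(1+c_0)b_0]$. One of them has probability at least $1/(C\log n)$. Apply Theorem 3(i) to it with $r=n$. ∎

**Proof of Proposition 2.** The arguments of Sections B.1 and B.2, and the derivation of (18), apply with $\gamma=1$, $K^*=K$, $P^*=P$, $\check w=w$, and $\nabla$ the second difference of step $2$. The three terms of $\nabla w_b$ now have essentially disjoint supports in $u$.

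For the flat kernel, $\mu=3$, and therefore
$$\frac d{ds}(V_b^*-V_b)=2\int_{-1}^1w_b\Psi w_b^\top du-B\Psi B^\top=2\int_{-1}^1\Big(w_b-\frac B2\Big)\Psi\Big(w_b-\frac B2\Big)^\top du\succeq0.$$
Theorem 1 gives the claimed conservativeness.

For a general kernel, $k_2(z)=\int K(u)P(u,z)\,du\big/\int K^2$. Direct integration gives $\int z^2P(u,z)\,dz=K(u)(\mu_2-u^2)$. Hence, if $X$ has density $K$,
$$\int z^2k(z)\,dz=\frac{\operatorname{Cov}\{K(X),X^2\}}{\int K^2}.$$
This is strictly negative when $K$ is nonincreasing and nonconstant on $[0,1]$. So $k\not\equiv0$, which is all that the proof of Theorem 3(i) requires. ∎

**Proof of Proposition 3.** Let $\varphi$ take the values $1,-2,1$ on $(0,1]$, $(1,2]$, $(2,3]$ respectively, and vanish elsewhere. The third difference of $\Lambda$ is $O(\delta^3)$. By (11),
$$d_i-(6n\delta)^{-1/2}\sum_l\varphi\Big(\frac{t_l-t_i}\delta\Big)B(t_l)\xi_l\prec\sqrt{n\delta}\,\pi_n+\sqrt{b/\delta}+\sqrt n\,\delta^{5/2}\le Cn^{-\kappa}.$$
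Lemma 2 applies with $h=\delta$ and $F(s,u)=\varphi(u)B(s)/\sqrt6$. Since $\int\varphi^2=6$, it gives $\sup_t|\hat V(t)-V_b(t)|\prec n^{-\kappa}$. The proof of Theorem 1 now applies with $V_b^*=V_b$. ∎
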